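\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\i}{\imath}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Approximate Partial Fourier Transforms in One and Two Dimensions at the Cost of the FFT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A partial Fourier transform is a Fourier sum whose frequency cutoff
  varies with the output point. We show that it can be computed to any
  fixed accuracy in the $\ell^2$ norm with $O(N\log N)$ operations in 1D
  and $O(N^2\log N)$ operations in 2D, for every integer cutoff. The
  bounds of Ying and Fomel are larger by a factor of $\log N$ and assume
  a smooth cutoff, although their 1D algorithm is exact. Our 1D algorithm
  is deterministic. The 2D algorithm is deterministic for piecewise
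  Lipschitz cutoffs, and randomized, with a mean square error bound, for
  arbitrary ones. The main step is to round the cutoff so that it takes
  few values on every large box, which we prove changes the transform
  very little. All bounds count operations in exact arithmetic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $N\ge8$ be a power of $2$, let $d$ be $1$ or $2$, and put
$G=\{0,\dots,N-1\}^d$ and $e(t)=e^{2\pi\i t}$. A {\em cutoff} is any
array $\{c_x,x\in G\}$ of integers with $0\le c_x\le N$. The partial
Fourier transform of $\{f_k,k\in G\}$ is
\begin{equation}
  u_x=\sum_{k\in G,\ |k|<c_x} e(x\cdot k/N)f_k,\qquad x\in G.
  \label{eq:pft}
\end{equation}
Since the range of $k$ changes with $x$, one FFT does not produce $u$,
and summing term by term costs $O(N^{2d})$. Ying and Fomel \cite{YF}
studied cutoffs $c_x=\lceil Nc^0(x/N)\rceil$ with $c^0$ smooth. They gave
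an exact $O(N\log^2N)$ algorithm in 1D and an approximate
$O(N^2\log^2N)$ algorithm in 2D. At fixed accuracy, we remove both the
extra logarithm and the smoothness assumption.

For $0<\eps\le1/2$, an algorithm has {\em accuracy $\eps$} if its output
$\tilde u$ satisfies
\[
\|\tilde u-u\|\le\eps N^{d/2}\|f\|\qquad\text{for every } f.
\]
Here $\|\cdot\|$ is the $\ell^2$ norm, so $N^{d/2}\|f\|$ is the norm of
the full Fourier transform. Arithmetic is exact. An arithmetic operation,
a comparison, an integer part, a square root and a value of $e(t)$ each
cost one step, and all preprocessing is counted. Logarithms are to base
$2$, and
\[
\lambda=\log\big((\log N)/\eps\big).
\]

\begin{theorem}
  \label{thm:1d}
  Let $d=1$. The following bounds are attained by deterministic
  algorithms.
  \begin{enumerate}
  \item[(a)] For every cutoff, accuracy $\eps$ takes
    $O(N\log N+N\log^3(1/\eps))$ steps.
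  \item[(b)] Fix $\Lambda,\gamma>0$. If
    $\sum_x|c_{x+1}-c_x|\le\Lambda N$, accuracy $N^{-\gamma}$ takes
    $O(N\log N)$ steps, with a constant depending on $\Lambda$ and
    $\gamma$.
  \item[(c)] For every cutoff, exact evaluation takes $O(N\log^2N)$
    steps.
  \end{enumerate}
\end{theorem}

A {\em box of size $\rho$} will mean a dyadic interval or square of $G$
with side $\rho$. For $\Lambda\ge1$, a cutoff is {\em $\Lambda$-regular}
if it takes at most $\Lambda\rho$ values on each box of size $\rho$, for
every $\rho$. This holds with $\Lambda$ independent of $N$ when $c^0$ is
Lipschitz. It also holds when $c^0$ is piecewise Lipschitz, by which we
mean glued from finitely many Lipschitz functions along interfaces of any
shape.

\begin{theorem}
  \label{thm:2d}
  Let $d=2$.
  \begin{enumerate}
  \item[(a)] For a $\Lambda$-regular cutoff, a deterministic algorithm
    has accuracy $\eps$ and takes
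    $O(\Lambda N^2(\log N+\log^4(1/\eps)))$ steps.
  \item[(b)] For every cutoff, a randomized algorithm satisfies
    $\E\|\tilde u-u\|^2\le\eps^2N^2\|f\|^2$ for each $f$ and takes
    \[
    O\big(N^2\log N+N^2((\log N)/\eps)^{2/3}\lambda^7\big)
    \]
    steps. This is $O(N^2\log N)$ whenever $\eps\ge(\log N)^{-1/3}$.
  \item[(c)] For every cutoff, accuracy $\eps$ can be reached
    deterministically in $O(N^2((\log N)/\eps)^{31})$ steps, and also in
    $O(N^{7/3}\log^6(N/\eps))$ steps.
  \end{enumerate}
\end{theorem}

For fixed $\eps$ and $\Lambda$, the order $N^d\log N$ in part (a) of both
theorems is optimal among linear algorithms with bounded coefficients
(Section \ref{sec:conc}).

The main idea is to simplify the cutoff before computing anything. If a
narrow range of cutoff values occurs only sparsely in space, then waves
with frequencies in that range cannot concentrate where it occurs, and
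the values can be merged. After this rounding, a large box of size $\rho$
carries only $O(\rho^{9/10})$ values. This allows us to descend from
large boxes to small ones in a few long jumps, whose costs form a
geometric series.

The problem comes from one-way wave extrapolation in seismic imaging
\cite{YF}. There $c_x$ is proportional to the reciprocal of the velocity,
and the constraint in \eqref{eq:pft} removes the evanescent waves.
Velocities jump across interfaces and fluctuate on small scales, so it is
natural to ask for algorithms that do not rely on smoothness.

The closest later work is that of Bowman and Ghoggali \cite{BG}, who add
trapezoids to the 1D decomposition of \cite{YF}. The transform of the
same name in \cite{PJK} has a cutoff independent of $x$. The fast methods
of \cite{CDY2,DY} need smooth phases or symbols. A recent preprint
\cite{OAI} computes a DFT of length $n$ in $O(n(\log n)^{1-10^{-13}})$
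operations with unrestricted coefficients, which lowers the exponent of
the logarithm in the 1D bound of \cite{YF} to $2-10^{-13}$. We know of no
earlier $O(N^d\log N)$ bound for general smooth cutoffs, and of no
earlier almost linear bound for arbitrary cutoffs in 2D.

Several ingredients are borrowed. Neglecting regions where the cutoff has
low density comes from Fefferman's proof of Carleson's theorem
\cite{F73}, and working with a few reference values of the cutoff recalls
the reference velocities of \cite{GS}. Our recursion trades spatial size
against frequency resolution, as butterfly algorithms do \cite{MB,Y}.
Other sources are named where they are used.

Section \ref{sec:1d} treats the 1D case and Section \ref{sec:2d} the 2D
case. Section \ref{sec:conc} discusses optimality and what remains open.
The letter $C$ denotes absolute constants.

\section{Partial Fourier Transform in 1D}
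\label{sec:1d}

We keep $d$ in the notation, because the construction and most of its
analysis will be used again in 2D.

\subsection{Algorithm description}

For an interval $I\subset[0,2N)$ of the form $[r',r)$ with integer
endpoints, let
\[
P_If(x)=N^{-d/2}\sum_{k\in G,\ |k|\in I}e(x\cdot k/N)f_k,\qquad x\in\Z^d.
\]
These functions are $N$-periodic, and their norms are taken over $G$.
Write $S_r=P_{[0,r)}$, $g=S_{2N}f$ and $T_cf(x)=S_{c_x}f(x)$. Then
$u=N^{d/2}T_cf$, so we must approximate $T_c$ within $\eps$ in operator
norm.

\paragraph{Rounding.}
Let $\rho\le N$ be a power of $2$, and let $m$ be the least power of $2$
with $m\ge\rho^{9/10}$. In each box of size $\rho$, sort the $\rho^d$
numbers $c_x$ with multiplicity. Mark those whose position, counted from
$1$, is a multiple of $\rho^d/m$. Mark also the multiples of $N/m$ in
$[0,N]$. Replace each $c_x$ by the largest mark of its box that does not
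exceed it. We call this {\em rounding at size $\rho$}. Each box has at
most $2m+1\le6\rho^{9/10}$ marks.

\paragraph{Windows.}
Let $\rho\ge8$ and let $p\ge1$ be an integer. Let $Z$ be the sum of $p$
independent variables, each uniform on
$\{0,\dots,\lceil\rho/8p\rceil-1\}$, and define
\[
w(t)=\Pr(-3\rho/8\le t-Z<11\rho/8),\qquad t\in\Z.
\]
Since $0\le Z<\rho/8$, this window equals $1$ on $[-\rho/4,5\rho/4)$ and
vanishes outside $[-\rho/2,3\rho/2)$. For a box $B$ of size $\rho$ with
lowest corner $x_B$, put $W(x)=\prod_iw(x_i)$ and $W_B(x)=W(x-x_B)$. The
support of $W_B$ lies in $B^*=x_B+[-\rho/2,3\rho/2)^d$. The sets $B^*$
cover each residue class modulo $N$ exactly $2^d$ times.

Write $\hat W(\xi)=\sum_xW(x)e(-x\cdot\xi)$, and let $\langle\xi\rangle$
be the $\ell^\infty$ distance from $\xi$ to $\Z^d$. Summing geometric
series gives
$|\hat w(\xi)|\le2\rho\min\{1,(2\lceil\rho/8p\rceil\langle\xi\rangle)^{-p}\}$.
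Hence
\begin{equation}
  |\hat W(\xi)|\le\tau:=(2\rho)^d2^{-p}
  \qquad\text{if}\quad\langle\xi\rangle\ge\theta:=8p/\rho.
  \label{eq:decay}
\end{equation}

\paragraph{Local spectra.}
On the grid $\Xi=(2\rho)^{-1}\Z^d\cap[0,1)^d$, define
\[
a_{B,r}(\xi)=(2\rho)^{-d/2}\sum_xW_B(x)\,S_rf(x)\,e(-x\cdot\xi),
\qquad a_B=a_{B,2N}.
\]
This is the unitary DFT of $W_BS_rf$ on $B^*$, so
\begin{equation}
  S_rf(x)=(2\rho)^{-d/2}\sum_{\xi\in\Xi}a_{B,r}(\xi)e(x\cdot\xi)
  \qquad\text{wherever } W_B(x)=1.
  \label{eq:inv}
\end{equation}
There are two ways to compute $a_{B,r}$. Directly from the input,
\begin{equation}
  a_{B,r}(\xi)=(2\rho N)^{-d/2}\sum_{|k|<r}\hat W_B(\xi-k/N)f_k.
  \label{eq:direct}
\end{equation}
Alternatively, let $B'\supset B$ be a box of size $\rho'\ge2\rho$, with
grid $\Xi'$. Then $W_{B'}=1$ on $B^*$, and \eqref{eq:inv} gives
\begin{equation}
  a_{B,r}(\xi)=(4\rho\rho')^{-d/2}\sum_{\eta\in\Xi'}
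  \hat W_B(\xi-\eta)\,a_{B',r}(\eta).
  \label{eq:transfer}
\end{equation}

The dependence on $r$ is nontrivial only in a thin layer. For
$0\le\alpha\le1$, let
\[
\cR(\alpha,\sigma)=\big\{\xi\in[0,1)^d:\ \big||\xi|-\alpha\big|\le2\sigma
\ \text{ or }\ \langle\xi_i\rangle\le\sigma\text{ for some }i\big\}.
\]
If $\sigma\ge1/n$, this set contains $O(\sigma n^d)$ points of
$n^{-1}\Z^d$. Put $\Gamma_r=\Xi\cap\cR(r/N,\theta)$, so that
$|\Gamma_r|=O(p\rho^{d-1})$. Suppose $\xi\in\Xi\setminus\Gamma_r$ and
$\langle\xi-k/N\rangle<\theta$. No wraparound can occur, so
$|\xi-k/N|<2\theta$, and $|k|<r$ holds exactly when $|\xi|<r/N$. In view
of \eqref{eq:decay} and \eqref{eq:direct}, we approximate $a_{B,r}$ off
the layer by
\begin{equation}
  \tilde a_{B,r}(\xi)=
  \begin{cases} a_B(\xi), & |\xi|<r/N,\\ 0, & \text{otherwise,}\end{cases}
  \qquad\xi\in\Xi\setminus\Gamma_r.
  \label{eq:off}
\end{equation}
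These values need not be stored.

\paragraph{Levels.}
Let $L=\log N+2$. Let $H$ be the least power of $2$ with
$H\ge C_0(L/\eps)^{30}$, where $C_0$ is a large absolute constant. Thus
$\log H=O(\lambda)$. Define sizes $N=\rho_0>\rho_1>\dots>\rho_J=8$ by
\[
\log\rho_{j+1}=
\begin{cases}
  \max\{\log H,\lfloor0.99\log\rho_j\rfloor\}, & \rho_j>H,\\
  \log\rho_j-1, & \rho_j\le H.
\end{cases}
\]
Level $j$ is {\em coarse} if $\rho_j\ge H$ and {\em fine} otherwise. Put
$q_0=1$ and $q_j=\rho_{j-1}/\rho_j$. Then
\begin{equation}
  q_j\le3\rho_j^{1/99}\le\rho_j,\qquad
  \sum_{j\text{ coarse}}\log\rho_j=O(\log N),
  \label{eq:levels}
\end{equation}
and $q_j\le2$ on the fine levels. On level $j$ we use windows with
$p_j=6\log\rho_j+2\log H+2$, which makes $\tau_j\le H^{-2}\rho_j^{-4}$.

The algorithm is as follows.
\begin{enumerate}
\item Round the cutoff at the size of each coarse level, from the largest
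  to the smallest. Call the result $\bar c$, and let $\bar c(B)$ be its
  set of values on $B$.
\item Compute $g$ by an FFT. For each box $B$ on each level, compute
  $a_B$ by an FFT of $W_Bg$.
\item For $j=0,\dots,J$, each box $B$ on level $j$ and each
  $r\in\bar c(B)$, compute $\tilde a_{B,r}$ on $\Gamma_r$. Use
  \eqref{eq:direct} if $j=0$. Otherwise use \eqref{eq:transfer} with
  $\tilde a_{B',r}$, where $B'\supset B$ is on level $j-1$. In both
  cases keep only the terms in which the argument $\zeta$ of $\hat W_B$
  has $\langle\zeta\rangle<\theta_j$.
\item For each $x$, evaluate \eqref{eq:inv} with $\tilde a_{B,\bar c_x}$,
  where $B$ is the box of size $8$ containing $x$, and multiply by
  $N^{d/2}$.
\end{enumerate}

\subsection{Accuracy and complexity}
\label{sec:analysis}

We begin with the Rademacher--Menshov argument, in its variational form
(see \cite{LL}). The dyadic subintervals $A$ of $[0,2N)$ of length at
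least $1$ have $L$ different lengths, so $\sum_A\|P_Af\|^2=L\|f\|^2$.
Each interval $I$ is a disjoint union of at most $2L$ of them, and
therefore
\begin{equation}
  |P_If(x)|^2\le2L\sum_{A\subset I}|P_Af(x)|^2.
  \label{eq:dyadic}
\end{equation}
Let $Vf(x)^2$ be the maximum of $\sum_I|P_If(x)|^2$ over all families of
disjoint intervals. Summing \eqref{eq:dyadic} gives
\begin{equation}
  \|Vf\|^2\le2L^2\|f\|^2.
  \label{eq:RM}
\end{equation}

The error of Step 1 is controlled by an inequality of large sieve type
(compare \cite{DL}).

\begin{lemma}
  \label{lem:sparse}
  Let $\rho$ and $m$ be as in the definition of rounding. Suppose that
  $I\subset[0,N)$ has length at most $N/m$, and that $Y\subset G$ has at
  most $\rho^d/m$ points in each box of size $\rho$. Then
  \[
  \sum_{x\in Y}|P_If(x)|^2\le C\rho^{-3/40}\|P_If\|^2.
  \]
\end{lemma}

\begin{proof}
  Let $\Phi\ge0$ be a Schwartz function on $\mathbb R^d$ such that
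  $\Phi(k/N)\ge1$ for all $k\in G$ with $|k|\in I$, and such that
  $\hat\Phi$ is supported in $|x|\le m$. For any vector $h$ on $Y$,
  Poisson summation gives
  \[
  \sum_{k\in G,\ |k|\in I}N^{-d}\Big|\sum_{x\in Y}h_xe(-x\cdot k/N)\Big|^2
  \le\sum_{x,y\in Y}h_x\overline{h_y}\sum_{z\in\Z^d}\hat\Phi(x-y+Nz).
  \]
  By Schur's test and duality, the lemma holds with the constant
  \begin{equation}
    \max_{x\in Y}\sum_{y\in Y+N\Z^d}|\hat\Phi(x-y)|
    \label{eq:schur}
  \end{equation}
  in place of $C\rho^{-3/40}$. Since $m\le\rho$, this sum has at most
  $3^d\rho^d/m$ nonzero terms.

  Fix a Schwartz function $\psi\ge0$ on $\mathbb R^d$ with $\psi\ge1$ on
  $|\xi|\le3$ and with $\hat\psi$ supported in the unit ball. Let $r$ be
  the right endpoint of $I$. For $d=1$, take
  $\Phi(\xi)=\psi(m(\xi-r/N))$. Then $|\hat\Phi|\le C/m$, so
  \eqref{eq:schur} is at most $C\rho/m^2\le C\rho^{-4/5}$. The choice of
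  $\Phi$ for $d=2$ is made in Section \ref{sec:reg}.
\end{proof}

\begin{lemma}
  \label{lem:round}
  For every cutoff $c$, we have $\|T_c-T_{\bar c}\|\le\eps/3$. A box of
  size $\rho$ on a coarse level has $|\bar c(B)|\le6\rho^{9/10}$. A box
  on a fine level has $|\bar c(B)|\le|c(B)|$.
\end{lemma}

\begin{proof}
  Consider one rounding at size $\rho$, from $c$ to $c'$. For a dyadic
  interval $A$, let $Y_A=\{x:A\subset[c'_x,c_x)\}$. Suppose that $Y_A$
  meets a box $B$ of size $\rho$. Then $A\subset[t,t')$ for a unique pair
  of consecutive marks $t<t'$ of $B$, and $t<c_x<t'$ for all
  $x\in Y_A\cap B$. The choice of the marks gives $|A|\le N/m$ and
  $|Y_A\cap B|<\rho^d/m$. By \eqref{eq:dyadic} and Lemma
  \ref{lem:sparse},
  \[
  \|T_cf-T_{c'}f\|^2\le2L\sum_A\sum_{x\in Y_A}|P_Af(x)|^2
  \le CL^2\rho^{-3/40}\|f\|^2.
  \]
  The coarse sizes are distinct powers of $2$, none smaller than $H$.
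  Hence $\|T_c-T_{\bar c}\|\le CLH^{-3/80}\le\eps/3$ if $C_0$ is large.

  After the rounding at size $\rho$, the values on $B$ are marks of $B$.
  A later rounding has a parameter $m'\le m$. The only new values it can
  introduce on $B$ are multiples of $N/m'$, and these are also marks of
  $B$. This proves the second claim. Finally, every rounding keeps equal
  values equal inside a box on a fine level.
\end{proof}

Next we bound the error of Step 3. Let
\[
e_B=\max_{r\in\bar c(B)}\|\tilde a_{B,r}-a_{B,r}\|,\qquad
E_j^2=\sum_{B\text{ on level }j}e_B^2.
\]

\begin{lemma}
  \label{lem:rec}
  For every cutoff and every $j$, we have $E_j\le CLH^{-2}\|f\|$.
\end{lemma}

\begin{proof}
  Fix a level. For $\xi\in\Xi$, let $f^\xi_k=\hat W(\xi-k/N)f_k$ if
  $\langle\xi-k/N\rangle\ge\theta$, and $f^\xi_k=0$ otherwise. Then
  $\|f^\xi\|\le\tau\|f\|$. By \eqref{eq:direct}, the error in
  \eqref{eq:off} has modulus $(2\rho)^{-d/2}|P_If^\xi(x_B)|$, where $I$
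  is $[r,2N)$ or $[0,r)$. On level $0$, the error on $\Gamma_r$ has the
  same form. For every $r$, these errors have total square at most
  \[
  \Delta_B^2=(2\rho)^{-d}\sum_{\xi\in\Xi}Vf^\xi(x_B)^2,
  \]
  and $\sum_B\Delta_B^2\le2L^2\tau^2\|f\|^2$ by \eqref{eq:RM}. In
  particular, $E_0\le CL\tau_0\|f\|$.

  Let $j\ge1$. The matrix in \eqref{eq:transfer} consists of an inverse
  unitary DFT, multiplication by $W_B$ and a unitary DFT, so its norm is
  at most $1$. By \eqref{eq:decay}, the entries dropped in Step 3 form a
  matrix of Frobenius norm at most $\tau_j\le1$. Thus
  \[
  e_B\le2e_{B'}+\tau_j\max_r\|a_{B',r}\|+\Delta_B.
  \]
  Moreover $\|a_{B',r}\|^2\le\sum_{x\in(B')^*}Vf(x)^2$, and each $B'$
  contains $q_j^d$ boxes $B$. Using \eqref{eq:RM} again,
  \[
  E_j\le q_j^{d/2}\big(2E_{j-1}+CL\tau_j\|f\|\big).
  \]
  For $i\le j$ we have $2^{j-i}\le\rho_i$, and
  $q_i\cdots q_j\le\rho_i^2$ by \eqref{eq:levels}. Since $d\le2$,
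  iteration gives
  $E_j\le CL\|f\|\sum_{i\le j}\tau_i\rho_i^3\le CLH^{-2}\|f\|$.
\end{proof}

By the Cauchy--Schwarz inequality, using $\tilde a_{B,r}$ in
\eqref{eq:inv} changes each value by at most $e_B$. If this is done on a
level with $\rho_j\le H$, the resulting approximation to $T_{\bar c}f$
has error at most
\begin{equation}
  \rho_j^{d/2}E_j\le CLH^{-1}\|f\|\le(\eps/3)\|f\|.
  \label{eq:final}
\end{equation}
With Lemma \ref{lem:round}, this shows that the algorithm has accuracy
$\eps$ for every cutoff.

We turn to the operation count. On level $j$, the sorting and the FFTs
cost $O(N^d\log\rho_j)$. This includes listing the sets $\bar c(B)$ and
locating each value in the list of $B'$. The window is obtained from
$p_j$ running sums and $\hat w$ from one FFT of length $2q_j\rho_j$,
which does not affect the totals below. Each row of $\Xi$ meets
$\Gamma_r$ in $O(1)$ runs, so any entry of $\tilde a_{B,r}$ can be looked
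up in $O(1)$ steps. Each of the $O(p_j\rho_j^{d-1})$ entries on the layer
is a sum of $O((p_jq_j)^d)$ terms. With $\nu_j=\max_B|\bar c(B)|$, level
$j$ therefore costs
\begin{equation}
  O\Big(N^d\Big(\log\rho_j+\frac{\nu_j}{\rho_j}\,p_j^{d+1}q_j^d\Big)\Big).
  \label{eq:levelcost}
\end{equation}

On a coarse level, $p_j=O(\log\rho_j)$. By Lemma \ref{lem:round} and
\eqref{eq:levels}, the second term inside \eqref{eq:levelcost} is
$O(\rho_j^{-1/10+2/99}\log^3\rho_j)$, which has a bounded sum over $j$.
So {\em the coarse levels cost $O(N^d\log N)$ in total, for every
cutoff.} There are $O(\lambda)$ fine levels, and on them $p_j=O(\lambda)$
and $q_j\le2$. If $c$ is $\Lambda$-regular, then $\nu_j\le\Lambda\rho_j$
on these levels. Step 4 costs $O(N^d)$. The total for a $\Lambda$-regular
cutoff is
\begin{equation}
  O\big(N^d(\log N+\Lambda\lambda^{d+2})\big).
  \label{eq:total}
\end{equation}
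In 1D every cutoff is $1$-regular. Since
$\lambda^{d+2}=O(\log N+\log^{d+2}(1/\eps))$, Theorem \ref{thm:1d}(a)
follows.

\subsection{Higher accuracy}

\begin{proof}[Proof of Theorem \ref{thm:1d}(b)]
  We may assume that $N$ is large. Let $p=\lceil(\gamma+4)\log N\rceil$,
  and let $\rho$ be a power of $2$ with $Np\le\rho^2<4Np$. For boxes $X$
  and $K$ of size $\rho$ with left endpoints $x_X$ and $k_K$, write
  $x=x_X+s$ and $k=k_K+t$. Then
  \[
  e(xk/N)=e(x_Xk_K/N)\,e(sk_K/N)\,e(x_Xt/N)\,e(st/N).
  \]
  Call $(X,K)$ {\em full} if $K\subset[0,\min_Xc)$. Call it {\em cut} if
  it is not full and $K$ meets $[0,\max_Xc)$. Other pairs contribute
  nothing.

  There are at most $2+(\max_Xc-\min_Xc)/\rho$ cut pairs for each $X$,
  hence $O(N/\rho)$ in all. Since $0\le st/N\le4p$, a Taylor polynomial
  with $O(p)$ terms approximates $e(st/N)$ within $2^{-p}$. The
  contribution of a cut pair is then read off from the prefix sums in $t$
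  of the $O(p)$ sequences $t^le(x_Xt/N)f_{k_K+t}$. This costs $O(\rho p)$
  per pair and $O(Np)$ in total.

  For the full pairs, expand $w(s)w(t)e(st/N)$ on $[-\rho/2,3\rho/2)^2$
  as $\sum_{-\rho<i,j\le\rho}\alpha_{ij}e((is+jt)/2\rho)$, where
  \[
  \alpha_{ij}=(2\rho)^{-2}\sum_tw(t)\,e(-jt/2\rho)\,\hat w(i/2\rho-t/N).
  \]
  Here $|t|/N\le6p/\rho$, so \eqref{eq:decay} gives
  $|\alpha_{ij}|\le2^{-p}$ if $|i|\ge28p$. By symmetry the same holds if
  $|j|\ge28p$. Drop these terms. The remaining coefficients cost one FFT
  of length $2N$ and $O(p^2\rho)=O(N)$ further steps.

  The numbers $i_K=2\rho k_K/N$ and $j_X=2\rho x_X/N$ are integers. Put
  $F_K(j)=\sum_{0\le t<\rho}e(jt/2\rho)f_{k_K+t}$, which takes one FFT
  for each $K$. A full pair now contributes
  \[
  e(x_Xk_K/N)\sum_{|i|,|j|<28p}\alpha_{ij}\,F_K(j+j_X)\,e(s(i+i_K)/2\rho).
  \]
  For each $X$, we accumulate the coefficients of the exponentials in $s$
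  and finish with one FFT of length $2\rho$. The cost is
  $O(N\log N+(N/\rho)^2p^2)=O(Np)$.

  Every entry of the matrix in \eqref{eq:pft} has changed by at most
  $4\rho^22^{-p}\le4N^{-\gamma-2}$. The error in operator norm is thus at
  most $N^{-\gamma}$.
\end{proof}

Part (c) is a short application of the accumulating remainder tree of
\cite{CGH}. We use the standard facts that polynomials of degree $n$ can
be multiplied and divided, and power series inverted to order $n$, in
$O(n\log n)$ steps, and that a polynomial of degree $n$ can be built from
its roots or evaluated at $n$ points in $O(n\log^2n)$ steps \cite{GG}.

\begin{proof}[Proof of Theorem \ref{thm:1d}(c)]
  Put $f_k=0$ for $k\ge N$. For a dyadic $A=[r,r+s)\subset[0,2N)$, let
  \[
  \Pi_A(z)=\prod_{x:\,c_x\in A}(z-e(x/N)),\qquad
  R_A(z)=z^{-r}\sum_{k<r}f_kz^k\bmod\Pi_A.
  \]
  We compute the $\Pi_A$ from the leaves upward, and the $R_A$ downward
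  from $R_{[0,2N)}=0$, skipping intervals with $\Pi_A=1$. For the left
  half of $A$, we reduce $R_A$. For the right half, with polynomial
  $\Pi$, we reduce $z^{-s/2}h$, where $h=R_A+\sum_{k<s/2}f_{r+k}z^k$. To
  do so, subtract $\Pi\cdot(h/\Pi\bmod z^{s/2})$ from $h$, divide exactly
  by $z^{s/2}$ and reduce modulo $\Pi$. A node costs
  $O((s+\deg\Pi_A)\log N)$, so each of the $L$ levels costs $O(N\log N)$.
  At a leaf $A=[r,r+1)$, multipoint evaluation gives
  $u_x=e(xr/N)R_A(e(x/N))$ for all $x$ with $c_x=r$. The leaves cost
  $O(N\log^2N)$ in total.
\end{proof}

\section{Partial Fourier Transform in 2D}
\label{sec:2d}

Two points need attention in 2D. First, the frequencies with $|k|\in I$
fill an annulus, and Lemma \ref{lem:sparse} has to use its curvature.
Second, a box of size $\rho$ can carry $\rho^2$ values, so regularity is
no longer automatic. The second difficulty affects only the fine levels.

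\subsection{Regular cutoffs}
\label{sec:reg}

We use the decay of the Fourier transform of a circle, as in the
restriction argument of Fefferman and Stein \cite{F70}.

\begin{proof}[Proof of Lemma \ref{lem:sparse} for $d=2$]
  Let $\alpha=r/N+1/m$, so that $1/m\le\alpha\le2$. Define
  \[
  \Phi(\xi)=m\int_{|\zeta|=\alpha}\psi(m(\xi-\zeta))\,ds(\zeta),
  \]
  where $ds$ is arc length. If $|k|\in I$, then $k/N$ lies within $2/m$
  of the circle, so an arc of length $2/m$ lies within $3/m$ of $k/N$.
  Hence $\Phi(k/N)\ge1$. With $J_0$ the Bessel function,
  \[
  \hat\Phi(x)=m^{-1}\hat\psi(x/m)\,2\pi\alpha J_0(2\pi\alpha|x|).
  \]
  This is supported in $|x|\le m$. Since
  $|J_0(t)|\le\min(1,Ct^{-1/2})$, it is bounded by
  $Cm^{-1}(1+|x|)^{-1/2}$. In any set of lattice points, the $i$th
  nearest to $x$ satisfies $1+|x-y|\ge\sqrt i/C$. So \eqref{eq:schur} is
  at most
  \[
  Cm^{-1}\sum_{i\le9\rho^2/m}i^{-1/4}\le C\rho^{3/2}m^{-7/4}
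  \le C\rho^{-3/40}.\qedhere
  \]
\end{proof}

All of Section \ref{sec:analysis} now applies in 2D, and \eqref{eq:total}
proves Theorem \ref{thm:2d}(a). For an arbitrary cutoff, the fine levels
have $\nu_j\le\rho_j^2\le H\rho_j$. The same count gives
$O(N^2(\log N+H\lambda^4))$, which proves the first bound of Theorem
\ref{thm:2d}(c).

\subsection{Algorithm description for arbitrary cutoffs}

For Theorem \ref{thm:2d}(b), we keep the coarse levels and replace the
fine ones. What remains on each box of size $H$ is to evaluate many
Fourier sums, each with frequencies in an annulus, on disjoint sets of
points. For a power of two $n$ and a vector $b$ on
$n^{-1}\Z^2\cap[0,1)^2$, write
\[
Fb(x)=n^{-1}\sum_\xi b(\xi)e(x\cdot\xi),\qquad x\in(\Z/n\Z)^2.
\]
The map $F$ is unitary. A single annulus can be handled by combining a
parabolic splitting into sectors, as in \cite{CDY1}, with the low rank
nonuniform FFT of \cite{AD,RT}.

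\begin{lemma}
  \label{lem:ring}
  Let $b$ be supported in $\cR(\alpha,\sigma)$, where
  $1/n\le\sigma=O(1)$, and let $0<\eta\le1/2$. The values of $Fb$ at any
  $M$ points can be computed, each within $\eta\|b\|$, in
  $O((\sigma n^2+\sigma^{-1/2}M)\log^5(n/\eta))$ steps.
\end{lemma}

\begin{proof}
  Split the quadrant into $\lceil\sigma^{-1/2}\rceil$ equal sectors. The
  part of the annulus in one sector lies in a rectangle with sides
  $C\sigma$ and $C\sigma^{1/2}$. The rest of $\cR(\alpha,\sigma)$ lies in
  four rectangles with sides $\sigma$ and $1$. Assign each frequency to
  one of these $O(\sigma^{-1/2})$ rectangles. Their total area is
  $O(\sigma)$.

  Consider one rectangle. After a common rotation and two translations,
  which introduce only diagonal phase factors, we have
  $\xi\in[0,s_1]\times[0,s_2]$ and $x\in[0,2n]^2$. Let $n_i$ be the least
  power of $2$ above $2ns_i$, so that $n_1n_2=O(n^2s_1s_2)$. Put
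  $y_i=n_ix_i/2n\in[0,n_i]$ and $\zeta_i=2n\xi_i\in[0,n_i)$. With braces
  denoting fractional parts,
  \[
  x_i\xi_i=\frac{\lfloor y_i\rfloor\lfloor\zeta_i\rfloor}{n_i}
  +\{y_i\}\,\frac{\lfloor\zeta_i\rfloor}{n_i}+\frac{y_i}{n_i}\,\{\zeta_i\}.
  \]
  Thus $x\cdot\xi$ is the phase of an $n_1\times n_2$ DFT plus four
  products, each of a function of $x$ and a function of $\xi$ with values
  in $[0,1]$. Expand the exponential of the sum of these products in a
  Taylor series, with error $\eta$. This gives $O(\log^4(1/\eta))$
  separated terms. Each takes one $n_1\times n_2$ FFT and $O(1)$ steps
  per frequency and per point. Summing over the rectangles gives the
  cost. The error at a point is at most
  $n^{-1}\eta\sum|b(\xi)|\le\eta\|b\|$.
\end{proof}

When there are many thin annuli, we let several of them share one
evaluation. We superpose them with random signs, as in the count sketch
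\cite{CCF} and in phase encoded migration \cite{RGOM}. We also translate
each one at random, so that it cannot concentrate on the points requested
by the others.

\begin{lemma}
  \label{lem:hash}
  Let $b_i$ be supported in $\cR(\alpha_i,\sigma_i)$, where
  $\sigma_i\ge1/n$ and $\sum_i\sigma_i=O(1)$. Let the sets
  $Y_i\subset(\Z/n\Z)^2$ be disjoint, and let $0<\mu\le1/2$. In
  $O(n^2\mu^{-1/3}\log^5(n/\mu))$ steps, a randomized algorithm computes
  values $v_i(x)$, $x\in Y_i$, such that
  \[
  \E\sum_i\sum_{x\in Y_i}|v_i(x)-Fb_i(x)|^2\le C\mu\sum_i\|b_i\|^2.
  \]
\end{lemma}

\begin{proof}
  Let $\delta=\mu^{1/3}$. We apply Lemma \ref{lem:ring} with
  $\eta=\mu/n^2$, and omit its logarithmic factor from the costs below.
  Indices with $\sigma_i\ge\delta^2$ are treated one at a time, at total
  cost $O(\sum_i(\sigma_in^2+|Y_i|/\delta))=O(n^2/\delta)$.

  If other indices exist, then $\delta^2>1/n$. Divide them into
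  $O(\delta^{-2})$ classes according to
  $\beta=\delta^2\lfloor\alpha_i/\delta^2\rfloor$. The vectors in a class
  are supported in $\cR(\beta,2\delta^2)$. Split each class into groups.
  An index with $|Y_i|\ge\mu n^2$ forms a group by itself. The rest are
  packed greedily into groups with between $\mu n^2$ and $2\mu n^2$
  points, leaving at most one smaller group per class. There are
  $O(1/\mu)$ groups in all.

  Choose signs $s_i$ and shifts $z_i\in(\Z/n\Z)^2$ independently and
  uniformly. For a group $\mathcal G$, form
  \[
  b_{\mathcal G}(\xi)=\sum_{i\in\mathcal G}s_i\,e(-z_i\cdot\xi)\,b_i(\xi),
  \]
  and let $v_i(x)$ be the computed value of $s_iFb_{\mathcal G}(x+z_i)$
  for $i\in\mathcal G$ and $x\in Y_i$. By Lemma \ref{lem:ring}, all the
  groups together cost $O(\delta^2n^2/\mu+n^2/\delta)=O(n^2/\delta)$.

  With exact evaluation, the error at $x\in Y_i$ would be
  \[
  \sum_{l\in\mathcal G,\ l\ne i}s_is_l\,Fb_l(x+z_i-z_l).
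  \]
  The signs remove the cross terms and the shifts are uniform, so its
  mean square is $n^{-2}\sum_{l\ne i}\|b_l\|^2$. This is zero for a group
  with one member. Any other group has at most $2\mu n^2$ points, and so
  contributes at most $2\mu\sum_{l\in\mathcal G}\|b_l\|^2$. Finally,
  there are $O(n)$ indices, so
  $\|b_{\mathcal G}\|^2\le Cn\sum_i\|b_i\|^2$. The errors from Lemma
  \ref{lem:ring} therefore have total square at most
  $Cn^3\eta^2\sum_i\|b_i\|^2\le C\mu\sum_i\|b_i\|^2$.
\end{proof}

Suppose first that $N\ge H$, and put $n=2H$. For a box $B$ of size $H$,
let $r_1<\dots<r_\nu$ be the nonzero values in $\bar c(B)$. Put $r_0=0$
and take $\tilde a_{B,0}=0$, which is exact. For each $\ell\ge0$ and each
$t\ge0$ with $(2t+1)2^\ell\le\nu$, define
\[
r^-=r_{2t\cdot2^\ell},\qquad r^+=r_{(2t+1)2^\ell},\qquad
b_{B,\ell,t}=\tilde a_{B,r^+}-\tilde a_{B,r^-}.
\]
Let $Y_{B,\ell,t}$ be the set of $x\in B$ such that $\bar c_x=r_i$ with
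$\lfloor i/2^\ell\rfloor=2t+1$. Telescoping along the binary expansion of
$i$ gives
\begin{equation}
  \tilde a_{B,\bar c_x}=\sum_{(\ell,t):\ x\in Y_{B,\ell,t}}b_{B,\ell,t}.
  \label{eq:tele}
\end{equation}
For fixed $B$ and $\ell$, the sets $Y_{B,\ell,t}$ are disjoint, and so
are the intervals $[r^-,r^+)$. By \eqref{eq:off}, $b_{B,\ell,t}$ is
supported in $\cR(r^-/N,\sigma_t)$, where
$\sigma_t=\theta+(r^+-r^-)/N\ge1/n$. Since $\nu\le6H^{9/10}$ and
$\theta=O(H^{-1}\log H)$, we have $\sum_t\sigma_t=O(1)$. So Lemma
\ref{lem:hash} applies.

If $N<H$, there are no coarse levels and $\bar c=c$. We then use the same
definitions with $B=G$, $n=N$, $\theta=1/N$ and the exact spectra given
by $\tilde a_{B,r}(k/N)=f_k$ for $|k|<r$ and $0$ otherwise. Now
$\nu\le N$, so again $\sum_t\sigma_t=O(1)$.

This leads to the following algorithm, in which
$\mu=(\eps/(C_1\lambda L))^2$ for a large absolute constant $C_1$.
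\begin{enumerate}
\item If $N\ge H$, carry out Steps 1--3 of Section \ref{sec:1d} on the
  coarse levels only.
\item For each $B$ and $\ell$, apply Lemma \ref{lem:hash} to the vectors
  $b_{B,\ell,t}$ and the sets $Y_{B,\ell,t}$.
\item At each $x$, add the results as in \eqref{eq:tele} and multiply by
  $N$.
\end{enumerate}

\subsection{Accuracy and complexity}

Fix $\ell$ and suppose that $N\ge H$. We have
$\|b_{B,\ell,t}\|\le\|W_BP_{[r^-,r^+)}f\|_{\ell^2(B^*)}+2e_B$. The
intervals are disjoint for each $B$, so \eqref{eq:RM} and Lemma
\ref{lem:rec} give
\[
\sum_{B,t}\|b_{B,\ell,t}\|^2
\le2\sum_B\sum_{x\in B^*}Vf(x)^2+CH^{9/10}\sum_Be_B^2\le CL^2\|f\|^2.
\]
If $N<H$, the left side is at most $\|f\|^2$. There are $O(\lambda)$
values of $\ell$. By Lemma \ref{lem:hash} and the triangle inequality,
Step 2 has root mean square error at most
$C\lambda\mu^{1/2}L\|f\|\le(\eps/3)\|f\|$. Adding the errors from Lemma
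\ref{lem:round} and \eqref{eq:final}, we obtain
$\E\|\tilde u-u\|^2\le\eps^2N^2\|f\|^2$.

Step 1 costs $O(N^2\log N)$. Since $\log(n/\mu)=O(\lambda)$, Steps 2 and
3 cost
\[
O(\lambda\cdot N^2\mu^{-1/3}\lambda^5)=O\big(N^2(L/\eps)^{2/3}\lambda^7\big).
\]
This proves Theorem \ref{thm:2d}(b).

For the second bound of Theorem \ref{thm:2d}(c), use the exact spectra
with $B=G$ and $n=N$, whatever the size of $N$, and do no rounding.
Evaluate each $Fb_{G,\ell,t}$ on $Y_{G,\ell,t}$ by Lemma \ref{lem:ring},
with $\sigma=\sigma_t+N^{-2/3}$ and $\eta=\eps/(NL)$. There are at most
$L$ values of $\ell$, so the error in each entry of $T_cf$ is at most
$\eps\|f\|/N$, and the accuracy is $\eps$. For each $\ell$ there are at
most $N$ values of $t$. Up to the factor $\log^5(N/\eps)$, they cost
\[
O\Big(\sum_t\big((\sigma_t+N^{-2/3})N^2+N^{1/3}|Y_{G,\ell,t}|\big)\Big)
=O(N^{7/3}).
\]
Summing over $\ell$ completes the proof of Theorem \ref{thm:2d}.

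\section{Conclusions and Discussions}
\label{sec:conc}

At fixed accuracy, a variable cutoff does not raise the order of the cost
above that of the FFT, provided that randomization is allowed for
irregular cutoffs in 2D.

This order is optimal for linear circuits whose gates compute
$\alpha y+\beta z$ with $|\alpha|,|\beta|\le1$. By Morgenstern's theorem
\cite{M}, a matrix computed with $s$ such gates has all its minors at
most $2^s$ in modulus. For the constant cutoff $c_x=N$, the matrix in
\eqref{eq:pft} has $M\ge N^d/4$ orthogonal columns of norm $N^{d/2}$. In
any approximation of accuracy $1/2$, these columns have Gram determinant
at least $(N^d/4)^M$. By the Cauchy--Binet formula, some minor has square
at least $2^{-N^d}(N^d/4)^M$, and hence $s=\Omega(N^d\log N)$. The
algorithm behind part (a) of both theorems is a circuit of this kind once
the cutoff is fixed. Indeed, if we store $(N/2\rho)^{d/2}a_{B,r}$ in
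place of $a_{B,r}$, the coefficients in \eqref{eq:direct} and
\eqref{eq:transfer} become $(2\rho)^{-d}\hat W_B$, which have modulus at
most $1$.

With unrestricted coefficients one can go slightly lower. Apart from DFTs
and from preprocessing that does not involve $f$, that algorithm uses
only $O(\Lambda N^d\lambda^{d+2})$ operations. The logarithms of the
coarse sizes decrease geometrically. For fixed $\eps$ and $\Lambda$, the
DFT of \cite{OAI} therefore brings the cost after preprocessing down to
$O(N^d(\log N)^{1-10^{-13}})$.

Three limitations remain. For exact evaluation in 1D, we have removed the
smoothness assumption but have not lowered the operation count. For
arbitrary cutoffs in 2D, our almost linear bounds depend polynomially on
$1/\eps$, and the $O(N^2\log N)$ bound is randomized. Finally, the
constants in our proofs are very large. We have not implemented the
algorithms or analyzed floating point errors, and finding practical
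choices of the rounding and of the levels is a natural next step.

\end{document}
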